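# The Capacity of Small Convex Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex combinations of $k$ basis models, such as those returned by a greedy algorithm with early stopping, and ask how the convexity constraint and the size constraint jointly control capacity. For bounded basis models of pseudodimension $p$, we show that the largest possible fat-shattering dimension at scale $\gamma$ is
$$\Theta\!\left(pk\,\ln\!\Big(1+\frac{\gamma^{-2p/(p+1)}}{k}\Big)\right),$$
with absolute constants, for all $p\ge1$, $k\ge2$ and $\gamma\le1/2$. Secondly, we show that linear threshold functions in any fixed dimension $d\ge2$ attain this order with $p=d$, until the logarithm reaches $\ln k$. Finally, we obtain a generalization bound for the quadratic loss that holds for all ensemble sizes at once, and prove that it is minimax optimal at every size $k\ge4$.

## 1 Introduction

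A greedily trained convex ensemble is regularized in two ways. Its weights lie in a simplex, and early stopping limits the number of basis models. Nguyen, Ye and Bartlett [2019] analyzed the first effect. They showed that the convex hull of linear threshold functions has infinite pseudodimension but finite Rademacher complexity. They also suggested that the second effect may explain why greedy training outperformed non-greedy training in their experiments.

In this paper, we ask how much capacity is left when both constraints are imposed. Neither of these two capacity measures can tell us. Rademacher complexity is the same for every ensemble size, and pseudodimension grows without bound with or without the simplex constraint. We therefore use the fat-shattering dimension, which measures capacity at a given scale $\gamma$.

We first determine its worst-case order over basis classes of pseudodimension $p$. The answer is governed by a critical size $m=\gamma^{-2p/(p+1)}$. When $k\ll m$, the capacity per basis model is of order $p\ln(m/k)$. When $k\ge m$, the ensemble already has a constant fraction of the largest capacity that a convex hull can have.

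We then show that linear threshold functions follow the same law. For example, convex combinations of $k$ half-planes shatter $\Theta(k)$ points at scale $k^{-3/4}$, $\Theta(k\ln\ln k)$ points at scale $k^{-3/4}/\ln k$, and $\Theta(k\ln k)$ points at scale $k^{-0.76}$.

Our third contribution is a matching pair of upper and lower bounds on the excess quadratic risk. They quantify how much estimation error early stopping can save.

Section 2 reviews earlier work. Section 3 states the results and gives the main constructions. Section 4 concludes, and the appendix contains the remaining proofs.

## 2 Related Work

The full convex hull has been studied extensively. Its $L_2$ entropy is $O_p(\gamma^{-2p/(p+1)})$ [van der Vaart and Wellner, 1996; Carl, 1997]. Siegel and Xu [2024] found the exact order for threshold units in fixed dimension, using nearly orthogonal ridge functions. Alon et al. [2023] introduced the $\gamma$-VC dimension, which measures shattering by the convex hull around a common threshold. They proved the bound $O_p(\gamma^{-2p/(p+1)})$, and the order $\Theta_d(\gamma^{-2d/(d+1)})$ for halfspaces. Recently, da Cunha, Larsen and Zou [2026] proved $O(p/\gamma^2)$, and showed that it is tight when $p=\Omega(\ln(1/\gamma))$. The case $k=\infty$ of our upper bound is $O(p\gamma^{-2p/(p+1)})$ with an absolute constant, which implies both general bounds.

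Other work limits the number of models but ignores scale. Networks of $k$ threshold units have VC-dimension $O(dk\ln k)$ [Baum and Haussler, 1989]. Matching lower bounds hold for $k\le2^{d/2-2}$ [Anthony and Bartlett, 2009, Theorem 6.4], and for all $k$ when $d\ge4$ [Csikós et al., 2019]. The latter construction uses unions of halfspaces, and so gives shattering at scale $1/(2k)$. Our main interest is in the larger scales between $1/k$ and $k^{-1/2-1/(2d)}$.

Koltchinskii and Panchenko [2005] gave margin bounds that adapt to the sparsity of a convex combination. Wang et al. [2014] obtained minimax rates for sparse hulls of finite dictionaries. Klusowski and Barron [2017] proved minimax lower bounds by packing sparse sums of ridge functions, including Hermite ones. We obtain matching bounds for classes of finite pseudodimension, with no logarithmic gap.

Our upper bounds apply Maurey's sampling argument at many scales, as in the literature on convex hulls. The use of randomized covers in risk bounds follows Klusowski and Barron [2016], and the symmetrization with a negative quadratic term follows Liang et al. [2015]. Our lower bounds rely on the entropy theorem of Mendelson and Vershynin [2003].

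## 3 Theoretical Analysis

Let $\mathcal G\subseteq[0,1]^{\mathcal X}$ be a class of basis functions; other bounded ranges follow by rescaling. We write $\mathrm{co}_k(\mathcal G)$ and $\mathrm{lin}_k(\mathcal G)$ for the convex and linear combinations of at most $k$ members, and $\mathrm{co}_\infty(\mathcal G)$ for the convex hull. The linear threshold functions on $\mathbf R^d$ form the class
$$\mathcal T_d=\{x\mapsto\mathbb I(\theta^\top x\ge t):\theta\in\mathbf R^d,\ t\in\mathbf R\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Suprema are assumed measurable.

**Capacity measures.** A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_n$ if there are thresholds $t_i$ such that, for every $y\in\{-1,1\}^n$, some $f\in\mathcal F$ satisfies $y_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$. Its supremum over $\gamma>0$ is the pseudodimension $d_P(\mathcal F)$.

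All our bounds involve the function
$$\Phi(k,M)=k\ln(1+M/k),\qquad \Phi(\infty,M)=M.$$
It is increasing in each argument and homogeneous of degree one. Thus changing an argument by a constant factor changes $\Phi$ by at most that factor. Moreover, for $0<a\le1$,
$$(\ln2)\min\{k,M\}\le\Phi(k,M)\le M,\qquad r\ge a\min\{k,M\}\ \Rightarrow\ \Phi(r,M)\ge a(\ln 2)\,\Phi(k,M).\tag{1}$$

### 3.1 Convexity and Size as Regularizers

We begin with general basis classes.

**Theorem 1.** *Let $p\ge1$, $2\le k\le\infty$, $0<\gamma\le1/2$ and $m=\gamma^{-2p/(p+1)}$.*

*(a) Over all $[0,1]$-valued classes with $d_P(\mathcal G)\le p$,*
$$\sup_{\mathcal G}\ \mathrm{fat}_\gamma(\mathrm{co}_k(\mathcal G))\asymp p\,\Phi(k,m).$$

*(b) If $p\ge2$ and the classes are required to be $\{0,1\}$-valued, the supremum is $\asymp p\,\Phi(k,\min\{m,k^2\})$.*

The next result shows that this behavior occurs for linear threshold functions. The exponent involves $d$, although $d_P(\mathcal T_d)=d+1$.

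**Theorem 2.** *Let $d\ge2$, $2\le k\le\infty$, $0<\gamma\le1/2$, $m=\gamma^{-2d/(d+1)}$ and $d_0=\min\{d,2\lceil\log_2(1/\gamma)\rceil\}$. Then*
$$c\,d\,\Phi\big(k,\min\{m/\sqrt{d_0},\,k^2\}\big)\ \le\ \mathrm{fat}_\gamma(\mathrm{co}_k(\mathcal T_d))\ \le\ C\,d\,\Phi\big(k,\min\{m,k^2\}\big).$$
*The lower bound is attained by unweighted averages.*

For fixed $d$, this determines the order for all $k$ and $\gamma$. The two sides also agree up to absolute constants whenever $k\le m/d_0$, and they never differ by more than a factor $C\sqrt{d_0}$.

Theorem 2 separates the roles of the two constraints. Fix $d\ge2$ and $\epsilon>0$. For $k\le m^{1-\epsilon}$, the capacity is of order $k\ln k$, which is also an upper bound for $\mathrm{lin}_k(\mathcal T_d)$. Here convexity saves only a constant factor. For $k\ge m$, the capacity is of order $m$, and limiting the size saves only a constant factor. Both constraints matter together only when $k=m^{1-o(1)}$ and $k=o(m)$.

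The lower bounds come from large families of small sets whose indicators cannot cancel one another. We call $h_1,\dots,h_N:\mathcal X\to\{0,1\}$ an *$(N,q)$-system* for a probability measure $\mu$ if
$$\frac1N\sum_i h_i(x)\le\frac2q\quad\text{for all }x,\qquad \Big\|\sum_i a_ih_i\Big\|_{L_2(\mu)}^2\ge\frac1{40q}\sum_i a_i^2\quad\text{for all }a\in\mathbf R^N.\tag{2}$$

**Proposition 1.** *Let $q\ge4$ be a power of two.*

*(a) For $p\ge1$, there is an $(N,q)$-system of VC-dimension at most $p$ with $N\ge(q/2)^p$.*

*(b) For $d\ge2$, there is an $(N,q)$-system of slabs $\mathbb I(s\le\theta^\top x\le t)$ in $\mathbf R^d$ with $N\ge(q/(6\sqrt d))^d$.*

*Proof.* (a) Let $\mu$ be uniform on the pairs $(u,z)\in\mathbb F_q^{p-1}\times\mathbb F_q$. Take
$$h_{\theta,b}(u,z)=\mathbb I(z-\theta^\top u=b),$$
where $\theta\in\mathbb F_q^{p-1}$ and $b$ ranges over a fixed half of $\mathbb F_q$. Then $N=q^p/2$, and the first condition in (2) holds. The variables $z-\theta^\top u$ are uniform and pairwise independent. Hence
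$$\mathrm{Var}\Big(\sum_{\theta,b} a_{\theta,b}h_{\theta,b}\Big)=\sum_\theta\Big[\frac1q\sum_ba_{\theta,b}^2-\frac1{q^2}\Big(\sum_ba_{\theta,b}\Big)^2\Big]\ge\frac1{2q}\sum_{\theta,b}a_{\theta,b}^2.$$

Among any $p+1$ points, one of the vectors $(u,1)$ is a linear combination of the others. If some set of the system contains all the points, then every set containing those others contains this point too. So the points are not shattered.

(b) Let $\mu$ be the standard Gaussian measure, and let $D=q^2/8$, an even integer. We first choose the directions. For independent uniform unit vectors $\theta,\theta'$,
$$w:=\mathbb E(\theta^\top\theta')^D=\prod_{i=0}^{D/2-1}\frac{1+2i}{d+2i},\qquad \ln\frac1w\ge\sum_{i=0}^{D/2-1}\frac{d-1}{d+2i}\ge\frac{d-1}2\ln\Big(1+\frac Dd\Big).$$
Draw $\lceil1/(4w)\rceil$ independent directions. By Markov's inequality, each of them satisfies
$$\sum_{\theta'\ne\theta}|\theta^\top\theta'|^D\le\tfrac12\tag{3}$$
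with probability at least $1/2$. Thus some set $\Theta$ of at least $1/(8w)$ directions satisfies (3) throughout.

Let $I_j=[2j/q,(2j+1)/q]$ for $0\le j<q/2$, and let $h_{\theta,j}(x)=\mathbb I(\theta^\top x\in I_j)$ for $\theta\in\Theta$. The first condition in (2) holds, and
$$N\ge\frac q{16}\Big(\frac q{\sqrt{8d}}\Big)^{d-1}\ge\Big(\frac q{6\sqrt d}\Big)^d.$$

Next, consider a function $\psi=\sum_ja_j\mathbb I_{I_j}$ on the line, with orthonormal Hermite coefficients $\hat\psi(l)$. Let $S=\bigcup_jI_j$, and let $Z,Z'$ be standard Gaussians with correlation $\rho=\sqrt{1-q^{-2}}$. Given $Z$, the variable $Z'$ has standard deviation $1/q$. Shifting it by $1/q$ therefore changes its law by less than $0.4$ in total variation. Since $S$ and $S+1/q$ meet in a null set, $\Pr(Z'\in S\mid Z)\le0.7$. By symmetry,
$$\sum_l\rho^l\hat\psi(l)^2=\mathbb E\,\psi(Z)\psi(Z')\le\mathbb E\big[\psi(Z)^2\,\mathbb I(Z'\in S)\big]\le0.7\,\|\psi\|^2.$$
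We have $\rho^l\ge15/16$ for $l\le D$, and the Gaussian density exceeds $0.24$ on $[0,1]$. Therefore
$$\sum_{l>D}\hat\psi(l)^2\ge\tfrac14\|\psi\|^2\ge\frac{0.06}q\sum_ja_j^2.\tag{4}$$

Finally, put $\psi_\theta=\sum_ja_{\theta,j}\mathbb I_{I_j}$. Hermite orthogonality gives
$$\Big\|\sum_{\theta,j}a_{\theta,j}h_{\theta,j}\Big\|^2=\sum_l\sum_{\theta,\theta'}\hat\psi_\theta(l)\hat\psi_{\theta'}(l)(\theta^\top\theta')^l.$$
Each inner sum is nonnegative. For $l>D$, it is at least $\frac12\sum_\theta\hat\psi_\theta(l)^2$, by (3) and diagonal dominance. Together with (4), this proves (2). ∎

### 3.2 Size-Dependent Generalization Bounds

Consider $n\ge p$ i.i.d. examples with $Y\in[0,1]$. Let $R$ and $R_n$ be the true and empirical quadratic risks, and let $f^*(x)=\mathbb E[Y\mid X=x]$. Define
$$k_n=(n/p)^{p/(2p+1)}.$$

**Theorem 3.** *Assume that $d_P(\mathcal G)\le p$, or that $\mathcal G=\mathcal T_p$. With probability at least $1-\delta$, for all $k\ge1$ and all $f\in\mathrm{co}_k(\mathcal G)$,*
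$$R(f)-R(f^*)\le2\big(R_n(f)-R_n(f^*)\big)+C\,\frac{p\,\Phi(k,k_n)+\ln(1/\delta)}n.$$

The bound applies to any greedy algorithm and any data-dependent stopping rule. It refines the bound of Mannor et al. [2003] for the full hull, which does not depend on $k$. For comparison with that bound as quoted by Nguyen et al., note that the entropy parameter for pseudodimension $p$ must be $\xi=p/(p+1)$. Theorem 1 rules out the stated value $p/(p+2)$.

The complexity term cannot be improved, even when the model is well specified.

**Theorem 4.** *Let $n\ge p\ge1$ and $4\le k\le\infty$. There is a class with $d_P(\mathcal G)\le p$ such that every estimator $\hat f$ satisfies*
$$\sup_{P:\,f^*\in\mathrm{co}_k(\mathcal G)}\ \mathbb E R(\hat f)-R(f^*)\ \ge\ c\,\frac pn\,\Phi(k,k_n).$$
*For $\mathcal G=\mathcal T_p$ with $p\ge2$, the same holds with $k_n/p^{1/4}$ in place of $k_n$.*

By Theorem 3, empirical risk minimization over $\mathrm{co}_k(\mathcal G)$ achieves the rate $p\,\Phi(k,k_n)/n$ when $f^*\in\mathrm{co}_k(\mathcal G)$. This is therefore the minimax rate for the worst basis class, and for threshold functions in each fixed dimension $d\ge2$. Limiting the size improves its order exactly when $k=o(k_n)$.

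## 4 Conclusion

The single function $k\ln(1+M/k)$ describes both the capacity and the statistical cost of a convex ensemble of size $k$. For the worst basis class of a given pseudodimension, our bounds match up to absolute constants. For threshold functions of growing dimension, we have not removed the factor $\sqrt{d_0}$ in Theorem 2, which matters only when $k>m/d_0$, or the corresponding factor in Theorem 4. It remains open whether real halfspaces are as rich as hyperplanes over finite fields in that range.

## A Proofs

Besides standard tools (Sauer, Gilbert–Varshamov, Hoeffding, Fano and Assouad), we use the following published results.

**Lemma 1.**

*(a) [Haussler, 1995] If $\mathcal G$ is $[0,1]$-valued, $d_P(\mathcal G)\le p$ and $0<\eta\le1$, then every $\eta$-separated subset of $\mathcal G$ in $L_1(\mu)$ has size at most $e(p+1)(2e/\eta)^p$.*

*(b) [Matoušek, 1999, §5.3; Mustafa, 2016] Suppose a family of subsets of an $n$-set has VC-dimension at most $V$, and any two members differ in more than $\eta n$ elements. Then its size is at most twice its largest number of traces on at most $\lceil4V/\eta\rceil$ elements.*

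*(c) [Mendelson and Vershynin, 2003] If $\mathcal F$ is $[-1,1]$-valued and $t$-separated in $L_2(\mu)$, with $0<t<1$, then $\ln|\mathcal F|\le C\,\mathrm{fat}_{ct}(\mathcal F)\ln(2/t)$.*

*(d) [Csikós et al., 2019] For $d\ge4$, unions of $r$ halfspaces in $\mathbf R^d$ have VC-dimension at least $c\,dr\ln r$.*

Put $A=100$, and suppose that $d_P(\mathcal G)\le p$ or $\mathcal G=\mathcal T_p$. Then, for every empirical measure $\mu$ and $0<\eta\le A$,
$$\mathcal G\text{ contains an }\eta\text{-net in }L_1(\mu)\text{ of size at most }(A/\eta)^p.\tag{5}$$
Indeed, one function suffices for $\eta\ge1$. For $\eta<1$, the first case follows from Lemma 1(a). In the second case, $\mathcal T_p$ has at most $2(ea/p)^p$ traces on $a\ge p$ points, and $\lceil4(p+1)/\eta\rceil\le9p/\eta$. Lemma 1(b) then gives the bound $4(9e/\eta)^p\le(A/\eta)^p$.

The next lemma gives a cover with a nearly unbiased rounding rule. The small bias will let us prove Theorem 3 without an entropy integral.

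**Lemma 2.** *Assume (5). Let $1\le k\le\infty$, $0<\gamma\le1$ and $m=\gamma^{-2p/(p+1)}$. For every empirical measure, there is a set $\mathcal C$ of functions with $\ln|\mathcal C|\le Cp\,\Phi(k,m)$ such that each $f\in\mathrm{co}_k(\mathcal G)$ admits a random $\tilde f\in\mathcal C$ with*
$$\|\mathbb E\tilde f-f\|_1\le\gamma^2,\qquad\mathbb E\|\tilde f-f\|_2^2\le\gamma^2.$$

*Proof.* Set
$$r=\min\{k,\lceil12Am\rceil\},\qquad\lambda=\max\{1,\,12A(m/r)^{1+1/p}\}.$$
Since $m^{1+1/p}=\gamma^{-2}$, we have $Ar^{-1-1/p}/\lambda\le\gamma^2/12$. We use dyadic radii with one extra jump of size $\lambda$:
$$\eta_j=Ar^{-1/p}2^{-j}\quad(j\le0),\qquad\eta_j=Ar^{-1/p}2^{-j}/\lambda\quad(j\ge1).$$
Let $j_0$ be the largest $j\le0$ with $\eta_j\ge1$. Let $J=1+\lfloor\log_2r\rfloor$, so that $\eta_J\le\gamma^2/12$.

Choose $\eta_j$-nets $\mathcal N_j$ for $j_0\le j\le J$, with $\mathcal N_{j_0}=\{g_0\}$. By (5), their sizes can be taken to satisfy $N_j\le r2^j$ for $j_0<j\le0$, and $N_j\le r(2^j\lambda)^p$ for $j\ge1$. Give each member of $\mathcal N_j$ a nearest parent in $\mathcal N_{j-1}$.

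For $g\in\mathcal G$, let $g^{(J)}$ be a nearest member of $\mathcal N_J$, and let $g^{(j)}$ be its ancestor at level $j$. The increment $g^{(j)}-g^{(j-1)}$ is one of at most $N_j$ functions. It is bounded by one, so its squared $L_2$ norm is at most $\eta_{j-1}$.

*Rounding.* Let $f=\sum_i\alpha_ig_i$. Independently for each $j_0<j\le J$, draw $s_j$ i.i.d. indices from $\alpha$, where
$$s_j=\lceil r\lambda4^{1-j}\rceil\quad(j\le1),\qquad s_j=\lceil r2^{-j/2}\rceil\quad(j\ge2).$$
Average the level-$j$ increments of the sampled functions. Let $\tilde f$ be $g_0$ plus the sum of these averages.

Then $\mathbb E\tilde f=\sum_i\alpha_ig_i^{(J)}$. Both the $L_1$ norm and the squared $L_2$ norm of $\mathbb E\tilde f-f$ are thus at most $\gamma^2/12$. By independence,
$$\mathbb E\|\tilde f-\mathbb E\tilde f\|_2^2\le\sum_j\frac{\eta_{j-1}}{s_j}\le\frac{\gamma^2}{12}\Big(\sum_{j\le1}2^{j-1}+\sum_{j\ge2}2^{1-j/2}\Big)\le\frac{\gamma^2}2.$$

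*Counting.* Let $\mathcal C$ consist of all possible outcomes, over all $f$. We count the multisets of increments at each level, using $\ln\binom{a+b}a\le a\ln(e(1+b/a))$. The right side increases in both $a$ and $b$.

The levels $j\le0$ contribute to $\ln|\mathcal C|$ at most
$$\sum_{j_0<j\le0}\ln\binom{N_j+s_j}{N_j}\le\sum_{j\le0}r2^j\ln\big(e(1+\lambda8^{1-j})\big)\le Cr\ln(2\lambda).$$

At level one, at most $r$ distinct increments are drawn. This is clear if $r=k$. Otherwise $r\ge12Am$, so $\lambda=1$ and $s_1=r$. Choosing the increments and then their multiplicities contributes at most
$$\ln\binom{N_1+r}r+\ln\binom{s_1+r}r\le Cpr\ln(2\lambda).$$

For $2\le j\le J$, we have $r2^{-j/2}\ge1$, so $s_j\le2r2^{-j/2}$. These levels contribute at most
$$\sum_{j=2}^J\ln\binom{N_j+s_j}{s_j}\le Cpr\sum_{j\ge2}2^{-j/2}(j+\ln\lambda)\le Cpr\ln(2\lambda).$$

Finally, $r\le13Am$ implies $r\ln(2\lambda)\le C\Phi(r,m)\le C\Phi(k,m)$. ∎

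**Lemma 3.** *Consider an $(N,q)$-system and an integer $1\le r\le N/1024$.*

*(a) There is a set $\mathcal P$ of averages of $r$ members with $\ln|\mathcal P|\ge\frac r4\ln(N/r)$, such that distinct $f,f'\in\mathcal P$ satisfy*
$$\frac1{40qr}\le\|f-f'\|_2^2\le\frac{64}{qr}.$$

*(b) There is an absolute constant $0<c_0\le1/2$ such that, if $q\le r$, then $\mathcal P$ shatters at least $c\,r\ln(N/r)$ points at scale $2c_0/\sqrt{qr}$.*

*Proof.* (a) Form $r$ disjoint groups of $L=\lfloor N/r\rfloor$ indices. Choose one index $i_t$ uniformly and independently from each group, and put
$$F=\sum_{t=1}^r(h_{i_t}-\mathbb Eh_{i_t}),\qquad v=4r/q.$$
By (2), $\sum_t\mathbb Eh_{i_t}(x)\le v$ for every $x$. Hence $\mathbb EF(x)^2\le v$ and $\mathbb EF(x)^4\le v+3v^2$. By Markov's inequality, at least half of the $L^r$ words $(i_1,\dots,i_r)$ satisfy
$$\|F\|_2^2\le4v,\qquad\|F\|_4^4\le4(v+3v^2).\tag{6}$$

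At most $2^rL^{r/2}$ words lie within Hamming distance $r/2$ of a given word. Greedy selection therefore gives at least $(L/16)^{r/2}\ge(N/r)^{r/4}$ words satisfying (6), at mutual distance at least $r/2$. Let $\mathcal P$ contain the corresponding averages $\frac1r\sum_th_{i_t}$.

For two selected words, the coefficient vector of $F-F'$ has at least $r$ entries equal to $\pm1$. By (2) and (6),
$$v/160\le\|F-F'\|_2^2\le16v.$$
Dividing by $r^2$ proves (a).

(b) Now $v\ge1$, so $\|F\|_4^4\le16v^2$. Clip each $F$ to $[-T,T]$, where $T=208\sqrt v$. This moves it by at most $\|F\|_4^2/T\le\sqrt v/52$ in $L_2$. The original functions are $\sqrt v/13$-separated, so the clipped ones are $\sqrt v/26$-separated.

After division by $T$, Lemma 1(c) applies with an absolute value of $t$. The clipped functions thus shatter at least $c\ln|\mathcal P|$ points at scale $c\sqrt v$. The witnessing thresholds lie in $[-T,T]$, so the unclipped functions shatter the same points. Dividing by $r$ and absorbing the fixed centering function into the thresholds proves (b). ∎

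### Upper bounds in Theorems 1 and 2

For Theorem 2, set $p=d$. Suppose $n$ points are $\gamma$-shattered, and let $\mu$ be uniform on them. There are at least $e^{n/8}$ sign vectors at mutual Hamming distance at least $n/4$. The functions realizing them are $\gamma$-separated in $L_2(\mu)$. Lemma 2 at scale $\gamma/3$ gives $n\le Cp\,\Phi(k,9m)\le Cp\,\Phi(k,m)$.

For binary classes we also use the classical counting argument, which applies even to $\mathrm{lin}_k$. Suppose $t=n/(pk)\ge1$. Each basis function has at most $2(en/p)^p$ possible traces. Once $k$ traces are fixed, their span gives at most $(en/k)^k$ patterns relative to the thresholds. Thus
$$2^n\le\big(2(en/p)^p\big)^k(en/k)^k.$$
This implies $2^t\le30kt^2$, so $n\le Cpk\ln(1+k)=Cp\,\Phi(k,k^2)$. ∎

### Lower bounds in Theorems 1(b) and 2

We treat the two systems of Proposition 1 together. Both have $N\ge(q/\beta)^p$, where $\beta=2$ for finite fields, and $p=d$, $\beta=6\sqrt d$ for slabs. For finite fields, the basis class is the system itself. A slab equals $g+g'-1$ with $g,g'\in\mathcal T_d$. So if $f$ averages $r$ slabs, then $(1+f)/2$ averages $2r$ threshold functions.

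In both cases, Lemma 3 gives $\mathrm{fat}_\gamma(\mathrm{co}_k)\ge c\,r\ln(N/r)$, provided that
$$2r\le k,\qquad4\le q\le r,\qquad N\ge1024r,\qquad\gamma\le c_0/\sqrt{qr}.\tag{7}$$
We claim that
$$\mathrm{fat}_\gamma(\mathrm{co}_k)\ge c\,p\,\Phi\big(k,\min\{m/\beta,k^2\}\big).\tag{8}$$
Fix a sufficiently large absolute integer $K$, and let $r=\lfloor\min\{k/2,m/(K\beta)\}\rfloor$.

If $r<K$, then $\min\{m/\beta,k^2\}\le4K^2$. By (1), any binary class that shatters $p$ points then satisfies (8). So assume $r\ge K$, and put
$$Q=c_0^2\gamma^{-2}/r,\qquad z=m/(\beta r)\ge K.$$

*Case 1: $Q\le r$.* Choose a power of two $q\in(Q/2,Q]$. For $K$ large enough,
$$\frac q{\beta r^{1/p}}\ge\frac{c_0^2}{2\beta}\Big(\frac mr\Big)^{1+1/p}\ge\frac{c_0^2z}2\ge\sqrt z.$$
Thus $N/r\ge z^{p/2}$, and (7) holds. We shatter at least $c\,pr\ln z\ge c\,p\,\Phi(r,m/\beta)$ points, and (1) gives (8).

*Case 2: $Q>r$.* Here $\gamma<c_0/r$. Since $r\asymp k$ or $r\asymp m/\beta$, it suffices to shatter $c\,pr\ln r$ points.

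For finite fields, and for slabs with $d\le3$, we have $\beta\le11$. Choose a power of two $q\in(r/2,r]$. As $p\ge2$,
$$N/r\ge(r/22)^p/r\ge(\sqrt r/22)^p\ge r^{p/4}.$$
So (7) holds and gives the required number of points. For $d\ge4$, use Lemma 1(d). The average of $r$ halfspace indicators is at least $1/r$ on their union and zero elsewhere, which gives shattering at scale $1/(2r)\ge\gamma$.

This proves (8), and hence Theorem 1(b) and the case $d_0=d$ of Theorem 2. In every case, we used unweighted averages of a fixed number of basis functions.

Now suppose $d_0<d$. Among $d+1$ affinely independent points, form $\lfloor(d+1)/(d_0+1)\rfloor\ge d/(3d_0)$ disjoint groups of size $d_0+1$. Their affine hulls are copies of $\mathbf R^{d_0}$. Arbitrary affine functions on these copies extend to a single affine function on $\mathbf R^d$. We can therefore use the $d_0$-dimensional construction independently on each copy, with the same number of basis functions. Since $\gamma^{-2d_0/(d_0+1)}\ge\gamma^{-2}/2\ge m/2$, Theorem 2 follows. ∎

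### Lower bound in Theorem 1(a)

If $\gamma>1/16$, then $m\le256$, and any binary class of VC-dimension $p$ suffices. Otherwise, let
$$r=\lfloor\min\{k/2,1/(16\gamma)\}\rfloor,\qquad L=\lfloor\log_2(1/(8r\gamma))\rfloor\ge1.$$
Take the domain to be the pairs $(b,j)$ with $1\le b\le r$ and $1\le j\le L$. For $1\le a\le r$ and integers $0\le s<2^L$, define $g_{a,s}$ and $g'_{a,s}$ to be one when $b<a$ and zero when $b>a$. When $b=a$, set
$$g_{a,s}(a,j)=\frac{s+\mathrm{bit}_j(s)}{2^{L+1}},\qquad g'_{a,s}(a,j)=1-\frac s{2^{L+1}}.$$
These functions are totally ordered pointwise, so their pseudodimension is at most one. For any $s_1,\dots,s_r$,
$$\frac1{2r}\sum_a(g_{a,s_a}+g'_{a,s_a})(b,j)=\frac{2(r-b)+1}{2r}+\frac{\mathrm{bit}_j(s_b)}{4r2^L}.$$
Thus all $rL$ points are $\gamma$-shattered.

Take $p$ disjoint copies of the domain, and choose a function independently on each. The resulting class has pseudodimension at most $p$. Its averages of $2r$ members $\gamma$-shatter $prL\ge c\,p\,\Phi(k,1/\gamma)$ points, by (1).

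This proves the claim for $p=1$, where $m=1/\gamma$. It also proves it when $m\ge k^4$, because then $1/(\gamma k)\ge m^{1/4}$. In the remaining case, $p\ge2$ and $m<k^4$. Then $\Phi(k,\min\{m,k^2\})\ge\Phi(k,m)/3$, and part (b) applies. ∎

### Proof of Theorem 3

Fix $1\le k\le\infty$ and $0<\gamma\le1$, and let $H=Cp\,\Phi(k,m)$ be the bound in Lemma 2. Write $u=f-f^*$, $u_i=u(x_i)$ and $\zeta_i=y_i-f^*(x_i)$. Then
$$n\Big[R(f)-R(f^*)-2\big(R_n(f)-R_n(f^*)\big)\Big]\le Z_1+Z_2,$$
where, with suprema over $f\in\mathrm{co}_k(\mathcal G)$,
$$Z_1=\sup_f\sum_i\big(4\zeta_iu_i-\tfrac12u_i^2\big),\qquad Z_2=\sup_f\Big(n\,\mathbb Eu(X)^2-\tfrac32\sum_iu_i^2\Big).$$

Let $\mathcal C$ be the cover from Lemma 2 for $x_1,\dots,x_n$. Suppose the functions $\varphi_i$ have $5$-Lipschitz derivatives, and $|\varphi_i'|\le5$ on $[-1,1]$. Taylor's inequality gives
$$\varphi_i(u_i)\le\varphi_i(\tilde u_i)-\varphi_i'(u_i)(\tilde u_i-u_i)+\tfrac52(\tilde u_i-u_i)^2,$$
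where $\tilde u_i=\tilde f(x_i)-f^*(x_i)$. Averaging over the rounding and summing over $i$, we obtain
$$\sup_f\sum_i\varphi_i(u_i)\le\max_{\tilde f\in\mathcal C}\sum_i\varphi_i(\tilde u_i)+8n\gamma^2.\tag{9}$$

For $Z_1$, take $\varphi_i(t)=4\zeta_it-t^2/2$. Given the inputs, the $\zeta_i$ are independent, centered and bounded by one. Hoeffding's lemma gives $\mathbb Ee^{\varphi_i(t)/16}\le1$ for every real $t$. By (9), $\mathbb Ee^{Z_1/16}\le e^{H+n\gamma^2}$.

For $Z_2$, introduce a second independent sample with values $u_i'$, and write
$$u_i'^2-\tfrac32u_i^2=\tfrac54(u_i'^2-u_i^2)-\tfrac14(u_i'^2+u_i^2).$$
Jensen's inequality, random swaps between the samples, and Cauchy–Schwarz give
$$\mathbb Ee^{Z_2/16}\le\mathbb E\exp\Big(\tfrac18\sup_f\sum_i\big(\tfrac54\sigma_i-\tfrac14\big)u_i^2\Big),$$
where the $\sigma_i$ are independent Rademacher variables.

Let $\omega(t)$ equal $t^2$ for $|t|\le1$, $2-(2-|t|)^2$ for $1\le|t|\le2$, and $2$ otherwise. Then (9) applies to $\varphi_i=(\frac54\sigma_i-\frac14)\omega$. Since $0\le\omega\le2$,
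$$\mathbb Ee^{\varphi_i(t)/8}\le\exp\big(\tfrac{25}{2048}\omega(t)^2-\tfrac1{32}\omega(t)\big)\le1.$$
Hence $\mathbb Ee^{Z_2/16}\le e^{H+n\gamma^2}$ as well. By Markov's inequality, with probability at least $1-\delta$,
$$Z_1+Z_2\le32\big(H+n\gamma^2+\ln(2/\delta)\big).$$

Choose $\gamma^2=p\min\{k,k_n\}/n\le1$. If $k\ge k_n$, then $m=k_n$. Otherwise $m/k\le(k_n/k)^2$. In both cases, $H+n\gamma^2\le Cp\,\Phi(k,k_n)$.

Finally, apply this bound with failure probability $\delta2^{-k-1}$ for each integer $k\le k_n$, and with $\delta/2$ for $k=\infty$. By (1), the additional terms are absorbed into $Cp\,\Phi(k,k_n)$, and the bound for $k=\infty$ covers every $k>k_n$. ∎

### Proof of Theorem 4

As before, let $\beta=2$ for finite fields and $\beta=6\sqrt p$ for slabs. We prove the lower bound $c\,(p/n)\,\Phi(k,k_n/\sqrt\beta)$. Set
$$r=\Big\lfloor\min\Big\{\frac{k-2}2,\ \frac{k_n}{1024\sqrt\beta}\Big\}\Big\rfloor.$$

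If $r=0$, it suffices by (1) to prove a bound of order $p/n$. Take $\mathcal G$ to be $\mathcal T_p$, or the class of all binary functions on $p$ points. Let $X$ be uniform on $p$ shattered points, and let $Y$ be Bernoulli with mean $\frac12+\epsilon g(X)$, where $g\in\mathcal G$ and $\epsilon=\frac14\sqrt{p/n}$. These means lie in $\mathrm{co}_3(\mathcal G)$, since $\mathcal G$ contains the constants zero and one. Changing $g$ at one point gives sample distributions at Kullback–Leibler divergence at most $1/3$. Assouad's lemma gives excess risk at least $c\epsilon^2$.

If $r\ge1$, put $z=k_n/(r\sqrt\beta)\ge1024$. Choose a power of two $q\in[Q,2Q)$, where
$$Q=\frac{352\,n}{pr^2\ln z}.$$
Since $n/p=k_n^{2+1/p}$, we have $q/(\beta r^{1/p})\ge z^2/\ln z\ge z$. Thus $N/r\ge z^p$, and Lemma 3(a) gives a set $\mathcal P$ with $\ln|\mathcal P|\ge\frac14pr\ln z$.

Let $X\sim\mu$, and let $Y$ be Bernoulli with mean $\frac12+\frac14f(X)$, where $f\in\mathcal P$. For finite fields, these means lie in $\mathrm{co}_r(\mathcal G)$ for $\mathcal G=\{\frac12+\frac14h_i\}$, which has pseudodimension at most $p$. For slabs, they lie in $\mathrm{co}_{2r+2}(\mathcal T_p)$.

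The means take values in $[\frac12,\frac34]$, and their squared $L_2$ distances lie between $1/(640qr)$ and $4/(qr)$. The divergence between any two sample distributions is therefore at most
$$\frac{22n}{qr}\le\frac{pr\ln z}{16}\le\frac14\ln|\mathcal P|.$$
Since $\ln|\mathcal P|\ge\frac52\ln2$, Fano's inequality shows that every test among these distributions has average error probability at least $0.35$. Every estimator thus has worst-case expected excess risk at least
$$\frac c{qr}\ge c\,\frac{pr\ln z}n\ge c\,\frac pn\,\Phi(k,k_n/\sqrt\beta),$$
where the last step uses (1). ∎
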